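# BEYOND KL BUT NOT BEYOND BREGMAN: A CLASSIFICATION OF PAYOFF PERTURBATIONS IN EXTENSIVE-FORM GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Perturbed Follow-the-Regularized-Leader (PFTRL) pulls each local strategy toward an *anchor* and periodically moves that anchor. In normal-form games this works with many divergences, including reverse KL, α-, and Rényi divergences. We determine exactly which perturbations work in extensive-form games. For smooth corrections that depend on the current and anchoring strategies at one information set, we prove two equivalences under the usual interiority assumptions. Fixed-anchor PFTRL converges in every zero-sum game if and only if the correction is a strictly proper scoring rule. Among these corrections, anchor updates converge in every zero-sum game if and only if the correction comes from a Bregman divergence. Every other strictly proper correction is attracted from the uniform profile to a cycle, on an open set of games with a unique equilibrium and at most two moves per player. It also admits games in which the normalized exploitability of every updated anchor is at least $2-2/n-\varepsilon$, where $n$ is the number of actions and $2$ is the largest possible value. The failure persists in discrete time with finite inner loops. In particular, up to scale, KL is the only smooth $f$-divergence whose perturbation works on all game trees.

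## 1 INTRODUCTION

Regret minimization solves two-player zero-sum extensive-form games (EFGs) through its average strategy (Zinkevich et al., 2007), while its current strategy may cycle (Mertikopoulos et al., 2018). Payoff perturbation addresses this with two loops. The inner loop learns in a game penalized toward an anchoring profile. The outer loop replaces the anchor by the result. With a Kullback–Leibler (KL) penalty, this scheme is due to Perolat et al. (2021), and a variant underlies DeepNash (Perolat et al., 2022).

In normal-form games there is much freedom in choosing the penalty. Abe et al. (2024) prove convergence of the outer loop for Bregman divergences, and also for reverse KL (RKL), α-, and Rényi divergences. RKL is of special interest because it gives mutation dynamics (Abe et al., 2022) and low-variance estimators (Masaka et al., 2025).

Anonymous (2027) recently moved beyond KL in EFGs. That work adds an action-independent term to the gradient of a divergence, proves convergence of both loops for Bregman divergences, and instantiates the construction with KL and RKL. It does not settle how far one can go. Is the extra term necessary? Does the outer loop converge for RKL, which is Bregman only for a potential that changes with the anchor? Could an entirely different correction work?

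We answer these questions by classifying all smooth local corrections, without assuming that they come from a divergence. The inner loop forces the correction to be a strictly proper scoring rule in the current strategy. The outer loop then forces it to be a difference $S(\pi)-S(\sigma)$ of one fixed score. These are exactly the Bregman corrections, so the sufficient condition of Anonymous (2027) is also necessary.

The converse comes with strong counterexamples. A strictly proper correction that is not Bregman, however slightly, has an attracting cycle reached from the standard initialization. The cycle can be made robust to changes in the payoffs, or it can be made highly exploitable. KL anchoring converges on the same games. Hence none of the three non-Bregman guarantees of Abe et al. (2024) extends to trees through local corrections, and PFTRL-RKL can fail even with exact inner solves.

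The sufficiency arguments below are essentially known and are included for completeness. Our contribution is the two converses.

## 2 PRELIMINARIES

All games are finite EFGs with perfect recall and positive chance probabilities. We fix $n\ge2$ and let every information set have $n$ actions. If corrections are specified for several action-set sizes, the convergence proofs are unchanged, and one bad size suffices for the counterexamples. Let $\Delta^\circ$ be the relative interior of the simplex in $\mathbb R^n$, and let $u$ be its center. A behavioral profile $\pi$ is *interior* if $\pi(x)\in\Delta^\circ$ at every information set $x$.

**Reach probabilities.** Let $\rho^\pi(x)$ be the product of the probabilities of the actions that the owner of $x$ takes on the way to $x$. Let $\rho^\pi_{-i}(h)$ be the contribution of chance and of the opponents of $i$ to reaching history $h$. The *realization plan* of $\pi$ is $z=(z(x))_x$, where $z(x)=\rho^\pi(x)\pi(x)$ (von Stengel, 1996). Plans form a polytope, whose tangent space we denote by $\mathcal T$. The map $\pi\mapsto z$ is a diffeomorphism between the interiors, and we identify the two descriptions.

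**Values.** The expected payoff $v_i$ is affine in player $i$'s plan. We collect the gradients in $F(z)$: its entry at $(x,a)$ sums $\rho^\pi_{-i}$ times the payoff of the owner $i$ over the terminal histories in which $(x,a)$ is that player's last move. A game is *monotone* if $\langle F(z)-F(z'),z-z'\rangle\le0$ for all $z,z'$. Two-player zero-sum games are monotone.

**Nash equilibrium.** A plan $z^*$ is a Nash equilibrium if $\langle F(z^*),z-z^*\rangle\le0$ for all $z$. We write
$$\mathrm{exploit}(\pi)=\sum_i\Big(\max_{\pi_i'}v_i(\pi_i',\pi_{-i})-v_i(\pi)\Big).$$
In a two-player zero-sum game with payoffs in $[-U,U]$, this is at most $2U$.

**Follow-the-Regularized-Leader.** We fix a strongly convex Legendre regularizer $\psi$ on the simplex that is $C^3$ on $\Delta^\circ$, such as negative entropy. Its choice map $\nabla\psi^*(y)=\arg\max_p\{\langle y,p\rangle-\psi(p)\}$ is a Lipschitz $C^2$ diffeomorphism from $\mathbb R^n/\mathbb R\mathbf 1$ onto $\Delta^\circ$.

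**Other notations.** $D_\phi$ is the Bregman divergence of $\phi$. We put $\mathbb R^d_0=\{\xi\in\mathbb R^d:\mathbf 1^\top\xi=0\}$, and write $\xi\equiv\xi'$ if $\xi-\xi'$ is a multiple of $\mathbf 1$. The symbols $\partial_1,\partial_2$ denote Jacobians in the first and second arguments.

## 3 PERTURBED FTRL WITH A GENERAL CORRECTION

**Definition 1 (Rule).** *A rule is a $C^2$ map $\Gamma:\Delta^\circ\times\Delta^\circ\to\mathbb R^n$ such that $\Gamma(\sigma,\sigma)=0$ for all $\sigma$, and $\delta^\top\partial_1\Gamma(u,u)\delta>0$ for all nonzero $\delta\in\mathbb R^n_0$.*

Thus the correction vanishes at the anchor, and near the uniform anchor it pulls the strategy back. Nothing is assumed about the boundary.

We insert a rule into the game as in Anonymous (2027). Given an interior anchor $\sigma$ and a strength $\mu>0$, the player $i$ who takes action $a$ at $h\in x$ receives $\mu$ times
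$$d_i^{\pi,\sigma}(h,a)=-\frac{\Gamma_a(\pi(x),\sigma(x))}{|x|\,\rho^\pi_{-i}(h)}.\tag{1}$$
The perturbed counterfactual value is $v^{\pi,\sigma}(x,a)=\sum_{h\in x}\rho_{-i}^\pi(h)q_i^{\pi,\sigma}(h,a)$. Here $q_i^{\pi,\sigma}(h,a)$ is the expected payoff from $(h,a)$ onward, including these payments. Continuous-time PFTRL is
$$\dot y(x)=v^{\pi,\sigma}(x),\qquad\pi(x)=\nabla\psi^*(y(x)).\tag{2}$$
An interior $\pi$ is *stationary* for $\sigma$ if $v^{\pi,\sigma}(x)\equiv0$ for every $x$. An *exact sequence* is a sequence of interior profiles in which $\sigma^k$ is stationary for $\sigma^{k-1}$. Algorithm 1 is its practical counterpart.

> **Algorithm 1** PFTRL with anchor updates (step size $\eta$, interval $T_\sigma$)
>
> 1. Set $\pi$ and $\sigma^0$ to the uniform profile, and set $y(x)=\nabla\psi(u)$.
> 2. For $k=1,2,\dots$:
>    - Repeat $T_\sigma$ times, simultaneously at all $x$: $\;y(x)\leftarrow y(x)+\eta v^{\pi,\sigma^{k-1}}(x)$, then $\pi(x)\leftarrow\nabla\psi^*(y(x))$.
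>    - Set $\sigma^k\leftarrow\pi$.

We extend $\Gamma$ to positive vectors by normalizing both arguments, and write $\Gamma(z,\sigma)=(\Gamma(z(x),\sigma(x)))_x$.

**Lemma 2.** *For every interior $\pi$ and every $\pi'$,*
$$\sum_x\rho^{\pi'}(x)\langle v^{\pi,\sigma}(x),\pi'(x)-\pi(x)\rangle=\langle F(z)-\mu\Gamma(z,\sigma),z'-z\rangle.\tag{3}$$
*In particular, $\pi$ is stationary if and only if*
$$F(z)-\mu\Gamma(z,\sigma)\perp\mathcal T.\tag{4}$$

## 4 THEORETICAL ANALYSIS

We study two properties of a rule in a game, each required for all $\mu>0$. They are the guarantees that Theorems 3 and 9 of Anonymous (2027) give for the inner and outer loops.

- **(I)** Whenever an anchor has an interior stationary point, every trajectory of Eq. 2 converges to that point.
- **(O)** Every exact sequence that stays in a compact subset of the interior converges to a Nash equilibrium.

**Definition 3.** *A rule is* proper *if*
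$$\langle q,\Gamma(p,\sigma)\rangle\le\langle q,\Gamma(q,\sigma)\rangle\qquad\text{for all }p,q,\sigma\in\Delta^\circ,\tag{5}$$
*and* strictly proper *if equality requires $p=q$. It is* Bregman *if, for some differentiable strictly convex $\phi$ on $\Delta^\circ$,*
$$\Gamma(p,\sigma)=S(p)-S(\sigma),\qquad S(p)=\nabla\phi(p)+\big(\phi(p)-\langle\nabla\phi(p),p\rangle\big)\mathbf 1.\tag{6}$$

Eq. 6 is the correction of Anonymous (2027), rearranged. It is strictly proper because $\langle q,S(q)-S(p)\rangle=D_\phi(q,p)$. Call a game *short* if it is two-player zero-sum and each player moves at most twice in any play.

**Theorem 4 (Classification).** *For every rule $\Gamma$, the following are equivalent.*

1. *$\Gamma$ is Bregman.*
2. *(I) and (O) hold in every monotone game.*
3. *(I) and (O) hold in every short game.*

This follows at once from Theorems 5 and 6, which treat the two loops separately.

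### 4.1 Convergence with a fixed anchor

**Theorem 5.** *A strictly proper rule satisfies (I) in every monotone game. Every other rule violates (I) in a short game. More precisely, for every $\mu>0$:*

- *if $\Gamma$ is not proper, some short game and anchor have both an interior stationary point and a nonconstant periodic PFTRL trajectory;*
- *if $\Gamma$ is proper but not strictly proper, some short game and anchor have two interior stationary points.*

#### 4.1.1 Proof sketch of Theorem 5

The usual Lyapunov function decreases at a rate of at least $\mu$ times
$$W=\sum_x\big\langle\rho^\pi(x)\pi(x)-\rho^{\pi^*}(x)\pi^*(x),\ \Gamma(\pi(x),\sigma(x))-\Gamma(\pi^*(x),\sigma(x))\big\rangle.\tag{7}$$
In normal form both reach probabilities equal one, so monotonicity of $\Gamma$ on the simplex is enough. In a tree their ratio is arbitrary, and nonnegativity of a summand for every ratio is exactly Eq. 5. When it fails, we amplify the bad direction by copying an information set and obtain a Hopf bifurcation. Appendix D gives the proof.

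### 4.2 Convergence to an equilibrium point

By Theorem 5, a strictly proper rule has at most one interior stationary point per anchor. An exact sequence is therefore determined by $\sigma^0$.

**Theorem 6.** *A Bregman rule satisfies (O) in every monotone game. If $\Gamma$ is strictly proper but not Bregman, the following hold for all $\mu,\varepsilon>0$.*

*(a) **Robust cycles.** On some game tree, a nonempty open set of zero-sum payoffs gives short games with the following properties. The Nash equilibrium is unique and interior. From every $\sigma^0$ near the uniform profile, the exact sequence exists, converges to an interior periodic orbit, and satisfies $\inf_{k\ge1}\mathrm{exploit}(\sigma^k)>0$.*

*(b) **Large exploitability.** There is a short game with an interior equilibrium and largest absolute payoff $U>0$ in which the exact sequence from the uniform profile exists and satisfies*
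$$\mathrm{exploit}(\sigma^k)\ge\Big(2-\frac2n-\varepsilon\Big)U\qquad\text{for all }k\ge1.$$

*(c) **Discrete time.** For each of these games there are $\eta_0,\tau_0>0$ such that the anchors of Algorithm 1 obey the same exploitability bounds whenever $0<\eta\le\eta_0$ and $\eta T_\sigma\ge\tau_0$.*

In (b), $U$ is large compared with $\mu$. After rescaling, the payoffs lie in $[-1,1]$ and the perturbation is weak. Part (c) shows that solving the inner problems more accurately does not help. In contrast, exact KL anchoring converges in all these games (Appendix G.1).

#### 4.2.1 Proof sketch of Theorem 6

The converse has three steps. The first finds two defects in every non-Bregman rule.

**Lemma 7.** *Let $\Gamma$ be strictly proper but not Bregman. Then:*

1. *there are $p,\sigma\in\Delta^\circ$ and $\delta\in\mathbb R^n_0$ with $\sigma^\top\partial_2\Gamma(p,\sigma)\delta=1$;*
2. *there is a loop $p^0,p^1,\dots,p^\ell=p^0$ in $\Delta^\circ$ with $\sum_{k=1}^\ell\langle p^0,\Gamma(p^k,p^{k-1})\rangle>0$.*

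Both quantities vanish identically for a Bregman rule. The second defect will sustain a cycle, and the first will make it attracting.

The second step combines many information sets. Let $e_k$, $k\in\mathbb Z_m$, be the unit vectors of $\mathbb R^m$. They represent the phases of a cycle. A *gadget* is an $n\times m$ matrix $L$ with positive entries. It stands for an information set whose plan is $Lw$, up to a common scale, when the player's state is $w$. For a finite family of gadgets, define
$$R(w,w')=\sum_LL^\top\Gamma(Lw,Lw'),\qquad R^u(w)=\sum_LL^\top\Gamma(Lw,u).\tag{8}$$
Put $P_k=\partial_1R(e_k,e_{k-1})$ and $Q_k=-\partial_2R(e_k,e_{k-1})$.

**Lemma 8.** *Let $\Gamma$ be strictly proper but not Bregman. For all sufficiently large $m$ and every $Y\in\mathbb R^{m\times m}$, there are a finite family of gadgets and a skew-symmetric matrix $A$ with $A\mathbf 1=0$ such that:*

1. *$R(e_k,e_{k-1})\equiv(A+Y)e_k$ for all $k$;*
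2. *for some positive definite quadratic forms $V_k$ on $\mathbb R^m_0$, all $k\in\mathbb Z_m$, and all $\xi,\xi'\in\mathbb R^m_0$ not both zero,*
$$2\xi^\top(P_k\xi-Q_k\xi')>V_k(\xi)-V_{k-1}(\xi');\tag{9}$$
3. *$R^u(e_1)\equiv R(e_1,e_0)$, and $\partial R^u(e_1)$ is positive definite on $\mathbb R^m_0$.*

Item 1 says that zero-sum payoffs can drive the cycle. Item 2 makes it stable. Item 3 sends the uniform anchor onto it in one step.

The third step builds a game. Each gadget is copied many times below a parent decision, so that the parent's own correction becomes negligible. A large bilinear payoff keeps both players near the plans parametrized by $w$. For (b), we add many further information sets at which a player bets on the opponent's phase. Together they carry almost all the stakes, but each carries so little that it hardly moves. Appendices E–G give the proofs.

## 5 SPECIALIZATION TO DIVERGENCES

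Let $D\ge0$ be $C^3$ on $\Delta^\circ\times\Delta^\circ$, vanish on the diagonal, and have a positive definite Hessian in its first argument. The construction of Anonymous (2027) gives the rule
$$\Gamma^D(p,\sigma)=\nabla_pD+\big(D-\langle\nabla_pD,p\rangle\big)\mathbf 1.\tag{10}$$

**Corollary 9.** *The rule $\Gamma^D$ satisfies (I) in every monotone game. It has all the failures in Theorem 6 unless $D$ is a Bregman divergence. In particular, it has them for every such $f$-divergence other than a multiple of KL, including RKL and the α-divergences with $\alpha\in(0,1)$. It also has them for the Rényi divergences of order $\alpha\in(0,1)$.*

*Proof.* The gap in Eq. 5 equals $D(q,\sigma)-D(p,\sigma)-\langle\nabla_pD(p,\sigma),q-p\rangle$, so $\Gamma^D$ is strictly proper. Since $\langle p,\Gamma^D\rangle=D$, the rule is Bregman exactly when $D=D_\phi$ for some $\phi$.

A Bregman divergence is determined by its Hessian on the diagonal. For $f$-divergences and Rényi divergences, this Hessian is a constant multiple of $\mathrm{diag}(1/p)$. They can therefore be Bregman only if they are multiples of KL. The named examples are not, since they stay bounded as $\sigma_1\to0$ with $p$ fixed. □

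**Corollary 10.** *No rule of the form $\Gamma_a=1-\sigma_a/p_a+c(p,\sigma)$ satisfies both (I) and (O) in all short games. Plain mutation, $c=0$, has periodic inner trajectories. PFTRL-RKL, for which Eq. 10 gives $c=\mathrm{KL}(\sigma,p)$, has attracting outer cycles.*

*Proof.* The difference $\Gamma_1-\Gamma_2=\sigma_2/p_2-\sigma_1/p_1$ is not antisymmetric in $(p,\sigma)$, so Eq. 6 fails for every $c$. For $c=0$, take $q\ne\sigma$ and $p_a\propto\sqrt{q_a\sigma_a}$. Then
$$\langle q,\Gamma(p,\sigma)\rangle=1-\Big(\sum_a\sqrt{q_a\sigma_a}\Big)^2>0=\langle q,\Gamma(q,\sigma)\rangle,$$
so the rule is not proper. Apply Theorems 4 and 5 and Corollary 9. □

For RKL with $n=2$, the loop in Lemma 7 can be taken as $p^0=(0.1,0.9)$, $p^1=u$. Its value is $0.4\ln9-0.64>0$. Corollary 10 does not contradict Theorem 9 of Anonymous (2027), which uses one fixed potential. The potential $-\sum_a\sigma_a\ln p_a$ of RKL changes at every anchor update.

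**Remark 11 (Locality is essential).** Mutation can be repaired by letting the correction see reach probabilities. Use $1-z^\sigma(x,a)/z(x,a)$, where $z^\sigma$ is the anchor's plan. This is strictly monotone in $z$, so the proof of (I) applies.

Now suppose that a monotone game has an interior equilibrium $z^*$. Along an exact sequence, put $t=z^{k-1}/z^k$ coordinatewise. By Eq. 17 below, $\sum(z^*\ln(z^*/z^k)-z^*+z^k)$ decreases at step $k$ by at least $\sum z^*(t-1-\ln t)$. The sequence therefore stays away from the boundary, $t\to\mathbf 1$, and convergence follows as in Appendix G.1. This is the method of Auslender & Haddou (1995) applied to realization plans.

## 6 CONCLUSION

A smooth local correction supports both loops of PFTRL on all game trees exactly when it is Bregman. The additional freedom available in normal-form games disappears once a player can move twice.

The classification concerns one rule applied at all information sets with the weighting in Eq. 1. It does not cover weights tuned to the tree or the zero-sum-preserving weighting. Our games may also be large, and we make no claim about failure on standard benchmarks. Relating a rule's distance from the Bregman class to the size of its smallest counterexample is a natural next question.

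## A NOTATION

| Symbol | Meaning |
|---|---|
| $z,\ \mathcal T,\ F$ | realization plan, tangent space, payoff gradient |
| $H,\ K,\ H_0$ | $\partial_1\Gamma$, $\partial_2\Gamma$, and $H(u,u)$, as $n\times n$ matrices |
| $L,\ L_k$ | a gadget and its column $Le_k$ |
| $G$ | the matrix with columns $R(e_k,e_{k-1})$ |
| $P_k,\ Q_k$ | linearization of $R$ at phase $k$ |

## B RELATED LITERATURE

The Lyapunov analysis of perturbed behavioral-form FTRL is due to Perolat et al. (2021) for KL and to Anonymous (2027) for general potentials. For a Bregman rule, the exact outer loop is a Bregman proximal point method (Eckstein, 1993) with a dilated potential (Hoda et al., 2010). Yu et al. (2026) also analyze a Bregman proximal outer loop for EFGs. Theorem 5.9 of Abe et al. (2024) covers three non-Bregman families on simplices. Masaka et al. (2025) study plain mutation in EFGs with a reach weighting different from Eq. 1. The convergence results in this literature give sufficient conditions.

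The closest converses that we know are structural. Alvarez et al. (2017) show that regular self-proximal distances, in the sense of Auslender & Teboulle (2006), are Bregman. Burachik & Martínez-Legaz (2018) characterize the bifunctions that are Bregman distances. Such results start from identities or inequalities imposed on the distance, whereas ours starts from convergence alone. That KL is the only Bregman $f$-divergence is known; see Jiao et al. (2014).

The representation of proper scores by gradients of homogeneous convex functions goes back to McCarthy (1956) and Savage (1971). Eq. 6 has the form of the market scoring rules of Hanson (2003). Prescribing a cycle and fitting an instance to it is a known way to refute convergence (Goujaud et al., 2023). Eq. 9 is a dissipation inequality in the sense of Willems (1972).

## C PROOF OF LEMMA 2

Put $g=F(z)-\mu\Gamma(z,\sigma)$ and $v=v^{\pi,\sigma}$. Suppose that a player's move $(x,a)$ equals or precedes that player's move $(x',a')$. The payment at $h'\in x'$ enters $v(x,a)$ with weight $\rho^\pi_{-i}(h')$ times the player's own probability of continuing from $(x,a)$ through $(x',a')$. The first factor cancels against Eq. 1. By perfect recall, all $|x'|$ histories then contribute equally. Hence
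$$v(x,a)=g(x,a)+\sum_{x'}\langle\pi(x'),v(x')\rangle,$$
where $x'$ ranges over the player's information sets immediately following $(x,a)$.

Multiply by $z'(x,a)$ and sum. Calling an information set a *root* if its owner has not moved before, we get
$$\langle g,z'\rangle=\sum_x\rho^{\pi'}(x)\langle v(x),\pi'(x)-\pi(x)\rangle+\sum_{x\text{ root}}\langle\pi(x),v(x)\rangle.$$
Subtracting the case $\pi'=\pi$ gives Eq. 3. Stationarity then implies Eq. 4. For the converse, let $\pi'$ differ from $\pi$ at a single information set. □

## D PROOF OF THEOREM 5

### D.1 Basic identities

On positive vectors, $\Gamma$ is homogeneous of degree zero in each argument and vanishes on the diagonal. Therefore
$$H(p,\sigma)p=0,\qquad K(p,\sigma)\sigma=0,\qquad K(p,p)=-H(p,p).\tag{11}$$

Suppose that $\Gamma$ is proper. The first-order condition in Eq. 5 gives $p^\top H(p,\sigma)=0$. So $\Phi(p)=\langle p,\Gamma(p,\sigma)\rangle$ has gradient $\Gamma(p,\sigma)$. By Eq. 5, $\Phi$ is a maximum of linear functions and hence convex. Thus
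$$p^\top H(p,\sigma)=0,\qquad H=H^\top\succeq0.\tag{12}$$

We will also use the following construction. Give each player a private tree of chance signals and own decisions, played without observing the other player. Every affine function of a plan is a linear combination of its leaf coordinates. Hence every biaffine function of the two plans equals $v_1=-v_2$ for suitable terminal payoffs.

### D.2 Strictly proper rules

Let $\pi^*$ be interior and stationary, and put $J=\sum_x\rho^{\pi^*}(x)D_\psi(\pi^*(x),\pi(x))$. We have
$$D_\psi(q,\nabla\psi^*(y))=\psi(q)+\psi^*(y)-\langle y,q\rangle.$$
This is coercive in $y$ modulo $\mathbf 1$, uniformly for $q$ in a compact subset of $\Delta^\circ$. So the sublevel sets of $J$ are compact subsets of the interior. Eqs. 3 and 4 and monotonicity give
$$\dot J=\langle F(z)-\mu\Gamma(z,\sigma),z-z^*\rangle\le-\mu W.\tag{13}$$
Each summand in Eq. 7 is a positive combination of two gaps in Eq. 5. Hence $W>0$ unless $\pi=\pi^*$, and Lyapunov's theorem gives (I).

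### D.3 Proper rules that are not strictly proper

Suppose equality holds in Eq. 5 with $p\ne q$. Then the linear function $\langle\cdot,\Gamma(p,\sigma)\rangle$ supports $\Phi$ at $q$, so $\Gamma(p,\sigma)=\Gamma(q,\sigma)=:\gamma$. Let each player move once, with anchor $\sigma$ and $v_1=\mu\langle\gamma,\pi_1-\pi_2\rangle$. Both $(p,p)$ and $(q,q)$ are stationary.

### D.4 Rules that are not proper

There are $p,\sigma\in\Delta^\circ$ and $\xi\in\mathbb R^n$ with $\xi^\top H(p,\sigma)\xi<0$. Otherwise every $\Gamma(\cdot,\sigma)$ would be monotone on the positive orthant. Then $\langle q-rp,\Gamma(q,\sigma)-\Gamma(p,\sigma)\rangle\ge0$ for all $r>0$, and $r\to0$ would give Eq. 5.

Give each player a private tree with two roots. After action 1 at the first root, chance reveals one of $M$ signals, each leading to a child information set. The anchor is $u$ at the roots and $\sigma$ at the children. Let the plan $\bar z$ play $u$ at the roots and $p$ at the children. Let $\gamma$ be one player's correction vector at $\bar z$, and let $\mathcal H$ be its Jacobian, viewed as a bilinear form on that player's tangent space.

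The form $\mathcal H$ is positive on variations at the second root. Now vary every child's plan by $\xi$, and vary the first root by a vector $\delta\in\mathbb R^n_0$ with $\delta_1=\mathbf 1^\top\xi$. This is a tangent direction, and the form takes the value $\delta^\top H_0\delta+nM\xi^\top H(p,\sigma)\xi$. Fix $M$ so that this is negative. Then $\mathcal H$ is indefinite.

For a tangent vector $\zeta$, let $\delta_\zeta$ be the corresponding variation of $\pi$. Define the inner product
$$\mathcal G_z(\zeta,\zeta')=\sum_x\rho^\pi(x)\,\delta_\zeta(x)^\top\nabla^2\psi(\pi(x))\,\delta_{\zeta'}(x).$$
Differentiating Eq. 3 at $\pi'=\pi$ shows that PFTRL is $\mathcal G_z(\dot z,\zeta)=\langle F(z)-\mu\Gamma(z,\sigma),\zeta\rangle$ for all tangent $\zeta$.

Use $\mathcal G_{\bar z}$-orthonormal coordinates $\zeta_i$ for $z_i-\bar z$. Since $\mathcal H$ is indefinite, there is an analytic curve of unit vectors $e_\tau$ along which $e_\tau^\top\mathcal He_\tau$ has a simple zero. Put $B_\tau=I+e_\tau e_\tau^\top$ and
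$$v_1=\Lambda\,\zeta_1^\top B_\tau\zeta_2+\mu\langle\gamma,z_1-z_2\rangle.$$
The profile $(\bar z,\bar z)$ is stationary for all $\tau$ and $\Lambda$. In the complex variable $\zeta_1-\mathrm i\zeta_2$, the linearization is $\Lambda(\mathrm iB_\tau-s\mathcal H)$, where $s=\mu/\Lambda$. The real Jacobian has the eigenvalues of this matrix and their conjugates.

For small $s$, the matrix $\mathrm iB_\tau-s\mathcal H$ has a simple analytic eigenvalue
$$\lambda(\tau,s)=2\mathrm i-s\,e_\tau^\top\mathcal He_\tau+O(s^2),$$
and its other eigenvalues are near $\mathrm i$. Apply the implicit function theorem to $\mathrm{Re}\,\lambda/s$, which is analytic at $s=0$. For each small $s>0$, the eigenvalue $\lambda$ crosses the imaginary axis transversally at some $\tau$.

We use the Hopf theorem in the following form (Crandall & Rabinowitz, 1977). Let a $C^2$ one-parameter family of vector fields have a common zero. Suppose that a simple pair of eigenvalues crosses the imaginary axis transversally at $\pm\mathrm i\omega\neq0$, and that no other eigenvalue then lies in $\mathrm i\omega\mathbb Z$. Then some member of the family has a nonconstant periodic orbit. Eq. 2 is $C^2$ in the scores modulo $\mathbf 1$, so all the hypotheses hold. □

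## E PROOF OF LEMMA 7

A strictly proper rule of the form $S(p)-S(\sigma)$ is Bregman. Indeed, $\phi(p)=\langle p,S(p)\rangle$ has gradient $S$ by Eq. 12, and $D_\phi(q,p)=\langle q,S(q)-S(p)\rangle>0$ for distinct $q,p\in\Delta^\circ$. It therefore suffices to derive this form from the failure of either item.

**Item 1.** If it fails, then $\sigma^\top K(p,\sigma)=0$ identically, since $K\sigma=0$. By the symmetry of $H$,
$$\sum_b\sigma_b\,\partial_{p_b}K_{ac}=\sum_b\sigma_b\,\partial_{\sigma_c}H_{ab}=\sum_b\sigma_b\,\partial_{\sigma_c}H_{ba}=\partial_{p_a}(\sigma^\top K)_c=0.$$
Thus $K(p,\sigma)=K(p+t\sigma,\sigma)=K(\sigma+p/t,\sigma)$ for all $t>0$. Letting $t\to\infty$ shows that $K$ does not depend on $p$. So $\Gamma(p,\sigma)=\Gamma(p,u)+\Gamma(u,\sigma)$. Setting $p=\sigma$ gives the required form, with $S=\Gamma(\cdot,u)$.

**Item 2.** Suppose it fails. Call $\sum_k\Gamma(p^k,p^{k-1})\in\mathbb R^n$ the *sum* of a path. As a segment is subdivided more finely, its sum tends to $\int H(r,r)\,dr$. Reversing the segment negates this limit.

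Into any loop we can therefore insert a round trip to any $q\in\Delta^\circ$ while changing the sum arbitrarily little. Using $q$ as the base point shows that $\langle q,\text{sum}\rangle\le0$. So the sum of every loop is nonpositive in every coordinate.

Apply this to finely subdivided triangles in both orientations. The integral around every triangle vanishes, so $H(p,p)=\partial S(p)$ for some $S$, which we extend homogeneously with degree zero. Next apply it to one jump from $\sigma$ to $p$ followed by a finely subdivided return. This gives
$$E(p):=\Gamma(p,\sigma)-S(p)+S(\sigma)\le0\quad\text{coordinatewise}.$$

By Eq. 12, $f(p)=\langle p,E(p)\rangle$ has gradient $E$ on the positive orthant. Thus $f$ is nonpositive, nonincreasing in each coordinate, homogeneous of degree one, and zero at $\sigma$. Given $p$, choose $t>0$ with $tp\le\sigma$ coordinatewise. Then $tf(p)=f(tp)\ge f(\sigma)=0$. Hence $f=0$, and so $E=0$. □

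## F PROOF OF LEMMA 8

We need one estimate: near $(u,u)$,
$$\sigma^\top K(p,\sigma)=O(\|p-\sigma\|^2).\tag{14}$$
The left side vanishes at $p=\sigma$ by Eqs. 11 and 12. Since $p^\top H(p,\sigma)=0$ for all $\sigma$, the derivative of its $c$-th entry in $p_b$ is $\sum_a(\sigma_a-p_a)\partial_{\sigma_c}H_{ab}=O(\|p-\sigma\|)$. This proves Eq. 14.

Take $m\ge\max(3,\ell+1)$, with $\ell$ from Lemma 7. The *data* of a family are the matrix $G$ and the matrices $P_k,Q_k$, the latter viewed as bilinear forms on $\mathbb R^m_0$. For one gadget with columns $L_j=r_jp^j$, where $p^j\in\Delta^\circ$,
$$G_{jk}=r_j\langle p^j,\Gamma(p^k,p^{k-1})\rangle,\quad P_k=\frac{L^\top H(p^k,p^{k-1})L}{r_k},\quad Q_{k+1}=-\frac{L^\top K(p^{k+1},p^k)L}{r_k}.\tag{15}$$
Data add under unions of families and scale linearly when the gadgets are scaled. They therefore form a convex cone.

### F.1 Gadgets that stabilize

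Let $\Pi_k$ be the orthogonal projection onto the span of $e_k-e_{k-1}$. We show that the data $G=0$, $P_k=I$, $Q_k=\Pi_k$ lie in the closure of the cone. Both constructions below let $s\downarrow0$, with the normalized columns staying in a compact subset of $\Delta^\circ$.

*Stiffness gadgets.* Fix $k$, a vector $c\in\mathbb R^m$ with $c_k=0$, and $\delta\in\mathbb R^n_0$ with $\delta^\top H_0\delta=1$. Put
$$L=s\,(ut^\top+s\,\delta c^\top),\qquad t_k=s^3,\quad t_j=1\ \ (j\ne k).$$
Here $r_k=s^4$ and $p^k=u$. All data other than $P_k$ and $Q_{k+1}$ are $O(s)$. By Eqs. 11 and 12,
$$P_k=\big(\delta^\top H(u,p^{k-1})\delta\big)cc^\top\to cc^\top.$$
With $K=K(p^{k+1},u)$, Eqs. 11 and 14 give
$$Q_{k+1}=-s^{-1}(u^\top K\delta)\,tc^\top-(\delta^\top K\delta)\,cc^\top\to cc^\top.$$
Let $c$ range over an orthonormal basis of $\mathbb R^m_0$, with each vector shifted by a multiple of $\mathbf 1$ so that $c_k=0$. Doing this for every $k$ gives the limit $G=0$, $P_k=Q_k=I$.

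*Coupling gadgets.* Take $p,\sigma,\delta$ from item 1 of Lemma 7. Fix $k$ and vectors $t,c$ that vanish at $k$ and $k+1$, with $t$ positive elsewhere. Put $L=s^3\tilde L$, where
$$\tilde L_k=s^4\sigma,\qquad\tilde L_{k+1}=s^2p,\qquad\tilde L_j=t_j\sigma+sc_j\delta\ \text{ otherwise}.$$
Then $\tilde L=\sigma t^\top+s\delta c^\top+O(s^2)$. Again all data other than $P_k$ and $Q_{k+1}$ are $O(s)$. Since $H(\sigma,\cdot)$ annihilates $\sigma$ on both sides, $P_k=s^{-1}\tilde L^\top H\tilde L=O(s)$. Since $K(p,\sigma)\sigma=0$,
$$Q_{k+1}=-s^{-1}\big(t\sigma^\top+O(s)\big)\big(sK(p,\sigma)\delta c^\top+O(s^2)\big)\to-tc^\top.$$

The vector $c$ may have either sign. Sums of these limits therefore change $Q_{k+1}$ by any matrix whose rows and columns $k,k+1$ vanish, and change nothing else. On $\mathbb R^m_0$, the form $I-\Pi_{k+1}$ is represented by such a matrix. Indeed, it is a sum of terms $cc^\top$ with $c_k=c_{k+1}$, and each $c$ can be shifted by $-c_k\mathbf 1$. Subtracting this form for every $k$ yields $G=0$, $P_k=I$, $Q_k=\Pi_k$.

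These data satisfy Eq. 9 with room to spare. The vectors $e_k-e_{k-1}$ and $e_{k+1}-e_k$ have cosine $-1/2$, so $\Pi_k+\Pi_{k+1}\preceq\frac32I$. Put $V_k(\xi)=\|\Pi_{k+1}\xi\|^2+\frac14\|\xi\|^2$. Using $2\xi^\top\Pi_k\xi'\le\|\Pi_k\xi\|^2+\|\Pi_k\xi'\|^2$, we obtain
$$2\xi^\top(\xi-\Pi_k\xi')-V_k(\xi)+V_{k-1}(\xi')\ge\tfrac14\big(\|\xi\|^2+\|\xi'\|^2\big).$$
So Eq. 9 holds for all nearby data. After scaling $V_k$, it also holds for their positive multiples.

### F.2 Gadgets that close the cycle

Let $\mathcal N=\{A+\mathbf 1b^\top:A=-A^\top,\ A\mathbf 1=0,\ b\in\mathbb R^m\}$. We claim that every $m\times m$ matrix is congruent modulo $\mathcal N$ to the matrix $G$ of some family.

Otherwise the convex cone $\{G\}+\mathcal N$ is not the whole space, so it lies in a half-space. There is then a matrix $X\ne0$, orthogonal to $\mathcal N$, with $\langle X,G\rangle\ge0$ for every gadget. Orthogonality gives $\mathbf 1^\top X=0$. Put $c=X\mathbf 1/m$ and $X'=X-c\mathbf 1^\top$. Then $\mathbf 1^\top c=0$, and $X'$ has zero row and column sums. Testing against $A=X'-X'^\top$ shows that $X'$ is symmetric.

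In Eq. 15, keep $r_j=1$ and send all other column sums to zero. For every $j$ and every cyclic sequence $(p^k)$, this gives
$$\sum_kX_{jk}\langle p^j,\Gamma(p^k,p^{k-1})\rangle\ge0.\tag{16}$$

First take $p^l=u+s\delta$ for one $l\ne j$, where $\delta^\top H_0\delta=1$, and take $p^k=u$ otherwise. Substituting $u=(u+s\delta)-s\delta$ and using Eqs. 11, 12 and 14,
$$\tfrac d{ds}\langle u,\Gamma(u+s\delta,u)\rangle=-s+o(s),\qquad\tfrac d{ds}\langle u,\Gamma(u,u+s\delta)\rangle=s+o(s).$$
So Eq. 16 gives $X'_{j,l+1}\ge X'_{jl}$ for $l\ne j$. By symmetry, also $X'_{j+1,l}\ge X'_{jl}$.

Since $m\ge3$, we can pass from $(j,l)$ to $(j+1,l+1)$ by two such moves without meeting the diagonal. By periodicity, the off-diagonal entries therefore depend only on $l-j$. The two moves raise and lower $l-j$, so all these entries equal one number $-\beta$. The diagonal entries then equal $(m-1)\beta$, and $X'_{jj}\ge X'_{j,j-1}$ gives $\beta\ge0$.

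Next take the loop from Lemma 7, base it at phase $j$, and pad it with copies of its base point so that $p^{j-1}=p^j$. The term $k=j$ in Eq. 16 vanishes. All other terms have coefficient $c_j-\beta$, and the quantities they multiply have a positive sum. Hence $c_j\ge\beta\ge0$ for every $j$. Since $\mathbf 1^\top c=0$, we get $c=0$ and $\beta=0$. So $X=0$, a contradiction.

### F.3 The rest of the proof of Lemma 8

Apply F.2 to the elements of a basis of $\mathbb R^{m\times m}$ and to their negatives. Taking nonnegative combinations shows that every matrix $Y'$ is attained modulo $\mathcal N$ by a family whose data are all $O(\|Y'\|)$.

Take a family from F.1 whose data are within $\nu$ of $(0,I,\Pi_k)$. Add a family attaining $\nu Y-G$. The union attains $\nu Y$ modulo $\mathcal N$, and its $(P_k,Q_k)$ are within $O(\nu)$ of $(I,\Pi_k)$. Fix a small $\nu$ and multiply all gadgets by $1/\nu$. Items 1 and 2 now hold.

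For item 3, fix $q\in\Delta^\circ$ with $q\ne u$, and add the gadget $qr^\top$, where $r\in\mathbb R^m$ is positive. It contributes zero to $R$ identically. It contributes $\langle q,\Gamma(q,u)\rangle\,r$ to $R^u$, and the scalar is positive by strict properness. Positive vectors represent every class modulo $\mathbf 1$, so we can arrange $R^u(e_1)\equiv R(e_1,e_0)$.

Finally, $\partial R^u(e_1)=\sum_LL^\top H(L_1,u)L$ is a sum of positive semidefinite matrices. Each stiffness gadget with $k=1$ contributes exactly $cc^\top/\nu$. These contributions sum to $I/\nu$ on $\mathbb R^m_0$. □

## G PROOF OF THEOREM 6

### G.1 Bregman rules

Let $z^k$ be the plans of an exact sequence, let $\Gamma^k=\Gamma(z^k,z^{k-1})$, and let $z^*$ be any Nash equilibrium. Eq. 4 and monotonicity give
$$\mu\langle\Gamma^k,z^*-z^k\rangle=\langle F(z^k),z^*-z^k\rangle\ge\langle F(z^*),z^*-z^k\rangle\ge0.\tag{17}$$
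For a Bregman rule, this reads
$$\langle z^*,S(\sigma^k)\rangle-\langle z^*,S(\sigma^{k-1})\rangle\ge\sum_x\rho^{\sigma^k}(x)D_\phi(\sigma^k(x),\sigma^{k-1}(x)).$$
On a compact subset of the interior, $S$ is bounded and the reach probabilities are bounded away from zero. Hence $\sigma^k-\sigma^{k-1}\to0$ and $\Gamma^k\to0$. By Eq. 4, every accumulation point is a Nash equilibrium. Take $z^*$ to be one. Then
$$\sum_x\rho^{\pi^*}(x)D_\phi(\pi^*(x),\sigma^k(x))=\langle z^*,S(\pi^*)-S(\sigma^k)\rangle$$
is nonincreasing and tends to zero along a subsequence. So $\sigma^k\to\pi^*$, which proves (O).

For KL in a game with an interior equilibrium, the hypotheses of (O) are automatic. The maximizer over $z'$ of $\langle F(z),z'\rangle-\mu\sum_x\rho^{\pi'}(x)\mathrm{KL}(\pi'(x),\sigma(x))$ is given by softmax backward induction. It is interior and continuous in $z$, and a Brouwer fixed point satisfies Eq. 4. So the exact sequence exists. The nonincreasing quantity above, taken at an interior equilibrium, keeps it away from the boundary.

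### G.2 Stable orbits

A *recurrence* consists of $C^1$ equations $\mathcal F_1(\theta^1)=0$ and $\mathcal F(\theta^k,\theta^{k-1})=0$ for $k\ge2$, defined on open sets, with as many equations as unknowns. We call a solution a *stable orbit* if:

- it converges to an $m$-periodic solution;
- the Jacobians in the new variable are invertible along both sequences;
- the product of the $m$ matrices $-(\partial_1\mathcal F)^{-1}\partial_2\mathcal F$ along the periodic solution has spectral radius below one.

**Lemma 12.** *Fix a stable orbit and $\nu>0$. Every recurrence that is sufficiently $C^1$-close on a compact neighborhood of the orbit has a stable orbit within $\nu$ of it at all times. Likewise, if each step is solved locally and then displaced by a sufficiently small error, the resulting sequence exists and stays within $\nu$ of the orbit.*

*Proof.* The implicit function theorem gives local solution maps that depend continuously, in $C^1$, on the recurrence. In a suitable norm, their composition over one period contracts every sufficiently small closed ball around a periodic point into its interior. This survives small $C^1$ changes, and invariance of the ball survives small errors. The orbit enters the interior of such a ball after finitely many steps. Those steps depend continuously on the recurrence and on the errors. □

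### G.3 The limiting recurrence

From now on, $\Gamma$ is strictly proper but not Bregman. We take $\mu=1$, since the general case follows by multiplying the payoffs by $\mu$.

Let $m$ be a large multiple of $n$, and fix a small $\epsilon>0$. Let $\hat e_k\in\mathbb R^n$ be the unit vector of the action congruent to $k$ modulo $n$. Define $C\in\mathbb R^{n\times m}$ by $Ce_k=(1-\epsilon)(\hat e_k-u)$. Then $C\mathbf 1=0$ and $C\mathbb R^m_0=\mathbb R^n_0$. The matrix $H_0$ is symmetric, preserves $\mathbb R^n_0$, and is positive definite there. So
$$\alpha^k=H_0^{-1}\sum_{l=1}^kCe_l\in\mathbb R^n_0$$
is well defined and $m$-periodic, with $\alpha^0=0$. Apply Lemma 8 with $Ye_k=-C^\top\alpha^k$.

Give player $i$ a state $(w_i,\alpha_i)$ with $\mathbf 1^\top w_i=1$ and $\alpha_i\in\mathbb R^n_0$. Write $j=3-i$, and use primes for the previous state. Consider
$$R(w_i,w_i')\equiv Aw_j-C^\top\alpha_j,\qquad H_0(\alpha_i-\alpha_i')=Cw_j.\tag{18}$$
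In the first step, use $R^u(w_i)$ in place of $R(w_i,w_i')$, and use $\alpha_i'=0$. By items 1 and 3 of Lemma 8, $(w_i,\alpha_i)=(e_k,\alpha^k)$ is a solution.

We show that it is a stable orbit. The linearization in variations $(\xi_i,\beta_i)$ is
$$P_k\xi_i-Q_k\xi_i'\equiv A\xi_j-C^\top\beta_j,\qquad H_0(\beta_i-\beta_i')=C\xi_j.$$
Pair these equations with $\xi_i$ and $\beta_i$, and sum over both players. The right sides cancel, so
$$\sum_i\Big[\xi_i^\top(P_k\xi_i-Q_k\xi_i')+\beta_i^\top H_0(\beta_i-\beta_i')\Big]=0.$$
By Eq. 9, $P_k$ is positive definite on $\mathbb R^m_0$. Setting the primed variables to zero therefore shows that the Jacobian in the new variables is invertible. Item 3 of Lemma 8 gives the same for the first step.

Put $\mathcal E_k=\sum_i[V_k(\xi_i)+\beta_i^\top H_0\beta_i]$. The last display and Eq. 9 give $\mathcal E_k(\xi,\beta)\le\mathcal E_{k-1}(\xi',\beta')$. Equality forces $\xi=\xi'=0$ and $\beta=\beta'$. Then $C^\top\beta_j\equiv0$, and $C\mathbb R^m_0=\mathbb R^n_0$ gives $\beta=0$. Each linearized step is thus a strict contraction from the norm $\sqrt{\mathcal E_{k-1}}$ to the norm $\sqrt{\mathcal E_k}$. The orbit is stable.

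### G.4 Proof of part (b)

**Information sets.** Choose $\kappa>0$ with $\kappa\mathbf 1^\top L_k<1$ for all $L$ and $k$. Each player has:

- for each gadget $L$, a root whose action 1 is followed by one of $M$ observed chance signals, each leading to a child information set;
- one root without children, called the *clock*;
- $N$ further roots without children, called *bets*.

The first two kinds form the *core*. Let $Z$ be the matrix whose $k$-th column is the following core plan. Each child of $L$ has plan $\kappa L_k$. Its root plays action 1 with probability $\kappa\mathbf 1^\top L_k$ and splits the rest equally. The clock plays $u+Ce_k$. Every column is interior, and
$$Z^\top\Gamma(Zw,Zw')=\kappa M\,R(w,w')+R^{\rm root}(w,w'),$$
where $R^{\rm root}$ does not depend on $M$. The analogous identity holds for the uniform anchor and $R^u$.

The matrix $Z$ is injective on $\mathbb R^m_0$, because $P_k$ is positive definite there. Since $C\mathbb R^m_0=\mathbb R^n_0$, we can choose a complement $\mathcal B$ of $Z\mathbb R^m_0$ in the core's tangent space whose vectors vanish at the clock. Every core plan is uniquely $Zw_i+b_i$ with $\mathbf 1^\top w_i=1$ and $b_i\in\mathcal B$. Its clock plays $u+Cw_i$.

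**Payoffs.** Put $s=\sqrt{\kappa M/N}$, and write the average of player $i$'s bet strategies as $u+s\alpha_i$. We use
$$v_1=\kappa M\big(w_1^\top Aw_2+\langle\alpha_1,Cw_2\rangle-\langle\alpha_2,Cw_1\rangle\big)+\Lambda\langle b_1,b_2\rangle.\tag{19}$$
To realize this function, chance secretly selects a branch. Each player learns only their own information set.

- With probability $\epsilon$, the players play their cores privately. As in D.1, choose terminal payoffs that realize $\epsilon^{-1}(\kappa Mw_1^\top Aw_2+\Lambda\langle b_1,b_2\rangle)$. These do not depend on $N$.
- With probability $(1-\epsilon)/2$ for each $i$, player $i$ acts at a uniformly random bet and the opponent acts at the clock. Player $i$ wins $U=\kappa M/((1-\epsilon)s)$ if the actions match, and loses $U$ otherwise.

The matching probability is $1/n+s\langle\alpha_i,Cw_j\rangle$, so the total is Eq. 19. The game is short, and for large $N$ its largest absolute payoff is $U$. All gradients vanish at $w_i=\mathbf 1/m$, $b_i=0$ with uniform bets, so this is an interior equilibrium.

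**The exact sequence.** Consider profiles and anchors in which each player's bets agree. Put $\gamma_i=\Gamma(Zw_i+b_i,Zw_i'+b_i')$. Testing Eq. 4 along $Z\mathbb R^m_0$, along $\mathcal B$, and at each bet gives the equivalent system
$$\frac{Z^\top\gamma_i}{\kappa M}\equiv Aw_j-C^\top\alpha_j,\qquad b_j=\frac{(-1)^{i-1}}\Lambda\,\mathrm{proj}_{\mathcal B}\,\gamma_i,\qquad\frac{\Gamma(u+s\alpha_i,u+s\alpha_i')}s\equiv Cw_j.\tag{20}$$
In the first step, the anchor is the uniform profile. We pass from Eq. 18 to Eq. 20 by three applications of Lemma 12. Each takes place in a fixed dimension.

1. Add $R^{\rm root}/(\kappa M)$ to $R$ in Eq. 18, and add its analogue in the first step. For large $M$ this is a small $C^1$ change. Fix such an $M$.
2. Adjoin the variables $b_i$, using the first equation of Eq. 20 together with the equations $b_i=0$. The orbit remains stable, because the new Jacobians are block triangular and the new multipliers are zero. Replacing $b_i=0$ by the middle equations of Eq. 20 is a small $C^1$ change for large $\Lambda$. Fix such a $\Lambda$.
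3. As $N\to\infty$ we have $s\to0$, and $s^{-1}\Gamma(u+s\alpha,u+s\alpha')\to H_0(\alpha-\alpha')$ locally in $C^1$. Fix a large $N$.

So Eq. 20 has a stable orbit along which $(w_i,\alpha_i)$ stays as close as we wish to $(e_k,\alpha^k)$. Interior stationary points are unique, so this orbit is the exact sequence from the uniform profile.

**Exploitability.** At step $k$, let player $i$ switch every bet to $\hat e_k$. The gain is
$$(1-\epsilon)U\big(\langle\hat e_k,Cw_j\rangle-s\langle\alpha_i,Cw_j\rangle\big).$$
Uniformly in $k\ge1$, the bracket is as close as we wish to $(1-\epsilon)(1-1/n)$. Sum over both players. With $\epsilon$ and the tolerances small enough, we obtain $\mathrm{exploit}(\sigma^k)\ge(2-2/n-\varepsilon/2)U$. □

### G.5 Proof of part (a)

Repeat G.3 and G.4 without the clock, the bets, and the variables $\alpha_i$. Take $Y=0$, let $\mathcal B$ be any complement, and let the cores be played with probability one. The same proof gives a stable orbit close to $(Ze_k,Ze_k)$, now for the payoff $\kappa Mw_1^\top Aw_2+\Lambda\langle b_1,b_2\rangle$. The variables $(w_i,b_i)$ parametrize all profiles. By Lemma 12, the stable orbit therefore survives every small change of the terminal payoffs and of the initial anchor.

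Replace $A$ in the payoff by $A+\nu(I-\mathbf 1\mathbf 1^\top/m)$ for a small $\nu>0$. The bilinear part of the payoff is then nondegenerate on the tangent spaces, and $(Z\mathbf 1/m,Z\mathbf 1/m)$ is an interior equilibrium. In a zero-sum game with an interior equilibrium, every optimal plan makes the opponent indifferent. Nondegeneracy therefore gives uniqueness.

These indifference equations are linear and nonsingular, so all nearby payoffs also have a unique interior equilibrium close to this one. Since $Ze_k\ne Z\mathbf 1/m$, the closure of the orbit contains no equilibrium. Exploitability is continuous, so it has a positive lower bound there. □

### G.6 Proof of part (c)

Consider a compact set of pairs $(\sigma,\pi^*)$ of interior profiles with $\pi^*$ stationary for $\sigma$. We show that one inner loop started at $\pi=\sigma$ ends uniformly close to $\pi^*$.

Use $J$ from D.2, and let $\bar J>0$ bound its initial values. The sets $\{J\le\bar J+1\}$ lie in one compact subset of the interior, where the perturbed values are bounded. Since $\nabla\psi^*$ is Lipschitz, the discrete form of Eq. 13 on these sets is
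$$J^{t+1}\le J^t-\eta\mu W^t+c\eta^2$$
for a constant $c$.

Fix $\nu\in(0,1)$. By compactness, $W\ge\omega>0$ whenever $\nu/2\le J\le\bar J+1$. Suppose that $c\eta\le\mu\omega/2$ and $c\eta^2\le\nu/2$. Then $J$ falls by at least $\eta\mu\omega/2$ per step while $J\ge\nu/2$. Once $J\le\nu$, it stays so. Hence $J^{T_\sigma}\le\nu$ whenever $\eta T_\sigma\ge2\bar J/(\mu\omega)$. Strong convexity of $\psi$ turns this into an error of $O(\sqrt\nu)$.

Apply this to anchors in a compact neighborhood of the stable orbit. In the game of part (b), Algorithm 1 treats a player's bets identically, so they always agree. By the second statement of Lemma 12, the anchors of Algorithm 1 stay as close as we wish to the exact sequence for all $k$. The bounds proved in G.4 and G.5 have slack, so they carry over. □
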